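\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bad}{\beta_{\mathrm{ad}}}
\newcommand{\bna}{\beta_{\mathrm{na}}}

\begin{document}
\title{Exact Constants for Multiclass Test Set Overfitting via $N$-ary Hadamard Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest amount by which $k$ accuracy queries can overfit a test set with $n$ points and $m$ classes is determined, including its leading constant. For fixed $m$, and for $k\to\infty$ with $k\le n/(\log n)^{\omega(1)}$, the optimal accuracy exceeds $1/m$ by
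\[
(1+o(1))\,\frac{\sqrt{m-1}}{m}\sqrt{\frac{k\log n}{n\log(n/k)}}.
\]
In this range the formula is an asymptotically exact answer to a question of Feldman, Frostig and Hardt. The attack combines $N$-ary Hadamard matrices for several primes $N$, so that each query returns more than one count. The upper bound holds for all adaptive attacks. Adaptivity is shown to improve the leading constant for every $m$, by the factor $\sqrt{\pi/2}$ when $m=2$. The best nonadaptive constant is found for $m\le 4$, and is bounded for all $m$ by the Gaussian propeller constant.
\end{abstract}

\section{Introduction}

Test set overfitting is the inflation of measured accuracy that occurs when classifiers are chosen after seeing earlier scores on the same holdout data \cite{dwork,blum}. In the basic model an analyst who knows nothing about the labels submits $k$ classifiers, is told the accuracy of each, and then submits a final one. The expected excess of the final accuracy over chance is called the bias. For two classes and $n$ test points, a vote among random classifiers has bias of order $\sqrt{k/n}$ \cite{blum}.

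The model was extended to $m$ classes by Feldman, Frostig and Hardt \cite{ffh}, who asked in a COLT 2019 open problem how many queries a given bias requires \cite{ffhopen}. For small bias their upper bound is $O(\sqrt{k\log n/(mn)})$. Acharya and Suresh \cite{as} settled the dependence on $m$ with an attack of bias $\frac18\sqrt{k/(mn)}$ for $k\le 1+n/(2m)$. They removed the factor $\sqrt{\log n}$ from the upper bound for $k=1$ and asked about other values of $k$. Their queries are nonadaptive, so adaptivity can gain at most a logarithmic factor.

A list of queries is an output coding matrix, and its answers are Hamming distances. Nguyen et al.\ \cite{nguyen} designed output codes by extending Sylvester's construction of Hadamard matrices to every prime base $N$, with modular shifts taking the place of complements. The freedom to choose the prime is what we need. The rows of a base-$N$ matrix measure as many integers as there are rows, and they have room left to carry further integers modulo a power of $N$. With several primes, the Chinese remainder theorem recovers these further integers in full.

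In this paper we use this observation to turn $k$ queries into about $k\log n/\log(n/k)$ measurements of label counts. We then spend the measurements on a tournament among the classes, and prove that no attack does better by any constant factor (Theorem~\ref{th:main}). We also bound nonadaptive attacks, exactly for up to four classes, and find that they are strictly weaker for every $m$ (Theorem~\ref{th:na}). All proofs are in the Appendix.

\section{Related Work}

The closest works are \cite{ffh,ffhopen,as}, described above. Their upper bound for general $k$ is a description length argument. Such an argument cannot give the formula in Theorem~\ref{th:main}, because it does not use the fact that accuracy is a sum over test points. Benchmarks with richer feedback were recently studied in \cite{allouah}.

Recovering all labels is the problem of coin weighing, or Mastermind. It was studied in \cite{er,lindstrom,cantor} and later in \cite{bshouty,jiang,ms,martinsson}. Hiding extra digits in the parities of a Sylvester-type recursion is the idea of Cantor and Mills \cite{cantor}. Lemma~\ref{le:pack} develops it for unknowns of large range, with the leading constant that our attack needs. The divisibility fact behind that lemma is classical; see Wilson \cite{wilson}. Our tournament is run by small orthogonal increments, in the manner of Montanari's algorithm for spin glasses \cite{montanari}.

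The upper bound uses the area formula of coding theory \cite{exit}, the cut-and-paste identity of Bar-Yossef et al.\ \cite{bjks}, and Jayram's pairing argument \cite{jayram}. Its central step, Lemma~\ref{le:stam}, is an analogue of Stam's Fisher information inequality \cite{stam} for adaptively chosen integer sums. A related logarithmic information cost for computing a majority appears in streaming \cite{bgw}.

\section{Accuracy Queries}

Let $z\in[m]^n$ be the test labels. The test inputs are distinct and known, as in the sequence formulation of \cite{as}. A classifier is then a word $q\in[m]^n$, and the answer to the query $q$ is $|\{i:q_i=z_i\}|$. Logarithms are natural, $\e_c$ is a standard basis vector of $\R^m$, and $\one$ is the all-ones vector.

\begin{definition}
An \textbf{attack} is a randomized algorithm that asks $k$ queries and outputs $\hat z\in[m]^n$. It is \textbf{nonadaptive} if all queries are chosen before any answer is seen. Its \textbf{bias} is
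\[
\min_z\ \frac1n\,\E\,|\{i:\hat z_i=z_i\}|-\frac1m .
\]
We write $\bad$ for the largest bias of any attack and $\bna$ for the largest bias of a nonadaptive one.
\end{definition}

As in \cite{as}, we may take $z$ to be uniformly random: an attack can apply an independent uniform shift modulo $m$ at each position of its queries and output. For upper bounds we may then assume that the attack is deterministic. Throughout, $m\ge2$ is fixed and
\begin{equation}\label{eq:range}
n\to\infty,\qquad k\to\infty,\qquad \frac{\log(n/k)}{\log\log n}\to\infty .
\end{equation}
We put
\[
\lambda=\frac nk,\qquad d=\frac{k\log n}{\log\lambda}.
\]
The last condition in (\ref{eq:range}) says that $\log n=\lambda^{o(1)}$.

\subsection{Optimal Attacks in the Gaussian Limit}

Label counts in large groups of test points are nearly Gaussian. This leads to the following game.

\begin{definition}
In the \textbf{Gaussian game} there are $D$ cells $x$ and independent standard normal variables $\xi_x(c)$, $c\in[m]$. A strategy submits $Q$ labelings $f$ of the cells, one at a time, and for each learns $\sum_x(\xi_x(f(x))-\xi_x(1))$. It then outputs a labeling $F$. Its \textbf{gain} is $\Gamma=\E\sum_x\xi_x(F(x))$, and if $\Gamma>0$ its \textbf{efficiency} is $\Gamma^2/(QD)$. It is \textbf{regular} if $F$ is an almost everywhere continuous function of the differences $\xi_x(c)-\xi_x(1)$, $c\ge2$.
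\end{definition}

\begin{lemma}\label{le:game}
For every $\eps>0$ there are $D$, $Q$ and a regular strategy of efficiency at least $1-1/m-\eps$. There is a nonadaptive regular strategy of efficiency $1/\pi$ if $m=2$, and of efficiency $9/(8\pi)$ if $m\ge3$.
\end{lemma}

\begin{definition}
The \textbf{propeller constant} $\kappa_m$ is the maximum of $(\E\max_cG_c)^2$ over centered Gaussian vectors $G$ in $\R^m$ with $\E\|G\|^2=1$.
\end{definition}

The maximum is attained by compactness, at a vector whose coordinates sum to zero. Such vectors satisfy $\max_cG_c\le\sqrt{1-1/m}\,\|G\|$, and $\|G\|$ is not constant. Hence
\begin{equation}\label{eq:strict}
\kappa_m<1-1/m .
\end{equation}
Write $G_c=\langle v_c,g\rangle$ with $g$ standard normal in $\R^{m-1}$, and optimize over the $v_c$ by Cauchy--Schwarz. This shows that $\kappa_m$ is the maximum of $\sum_c\|\E\, g\,\ind[g\in A_c]\|^2$ over measurable partitions $A_1,\dots,A_m$ of $\R^{m-1}$. In that form the following values are known.

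\begin{lemma}[\cite{kn,hjn}]\label{le:propeller}
$\kappa_2=1/\pi$ and $\kappa_3=\kappa_4=9/(8\pi)$.
\end{lemma}

The statement that $\kappa_m=9/(8\pi)$ for all $m\ge3$ is the propeller conjecture of Khot and Naor \cite{kn}. We do not assume it.

\section{\textit{N}-ary Query Matrices}

In this section we show how to play many Gaussian games at once with few queries.

\begin{definition}
A \textbf{probe} is a labeling $q$ of a subset $U\subseteq[n]$. Its \textbf{value} is $\sum_{i\in U}(\ind[z_i=q_i]-\ind[z_i=1])$. Probes are \textbf{disjoint} if their subsets are.
\end{definition}

Once the constant word $(1,\dots,1)$ has been queried, the value of a probe costs one query, in which the points outside $U$ receive label $1$. A union of disjoint probes is a probe whose value is the sum of their values.

Let $N$ be an odd prime. The base matrix $M_1(N)$ of \cite{nguyen} has entries $uv-\binom u2-\binom v2 \bmod N$ for $0\le u,v<N$. The matrix $M_{j+1}(N)$ consists of blocks equal to $M_j(N)$ shifted by these entries. Index the rows and columns of $M_j(N)$ by their base-$N$ digit vectors $x,a\in\{0,\dots,N-1\}^j$. Subtracting the first row and the first column leaves the entry $\langle x,a\rangle\bmod N$. We keep the $(N^j-1)/(N-1)$ columns whose first nonzero digit is $1$. The result is the $N$-ary simplex code.

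\begin{definition}
Take $N^j-1$ disjoint probes, one for each retained column $a$ and each nonzero symbol $c$. Call their values $y(a,c)$, and assign the empty probe to $c=0$. The \textbf{row probe} of $x$ is the union of the probes named by the entries of row $x$. Its value is
\[
Y(x)=\sum_a y\bigl(a,\langle x,a\rangle\bmod N\bigr).
\]
Given an integer $e\ge1$, row $x$ is \textbf{light} if its digit sum is at most $e(N-1)$, and \textbf{heavy} otherwise.
\end{definition}

Since $Y(0)=0$, only $N^j-1$ row probes need to be asked.

\begin{lemma}\label{le:rows}
\textup{(a)} The values $Y(x)$ determine all values $y(a,c)$.
\textup{(b)} The values of $Y$ on the light rows determine $Y(x)$ modulo $N^e$ on every row.
\end{lemma}

For example, when $N=3$ and $j=2$ the transposed matrix, with $x=00,01,\dots,22$ from left to right, is
\[
\begin{bmatrix}
0&1&2&0&1&2&0&1&2\\
0&0&0&1&1&1&2&2&2\\
0&1&2&1&2&0&2&0&1\\
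0&2&1&1&0&2&2&1&0
\end{bmatrix}.
\]
For $e=1$ the heavy rows are $12$, $21$ and $22$. One of the three congruences in (b) is
\[
Y(01)+Y(11)+Y(21)\equiv Y(10)+Y(20)\pmod 3 .
\]
If one more probe is attached to row $21$, its value modulo $3$ can therefore be read off at no cost. Repeating this for several primes gives the following result.

\begin{lemma}\label{le:pack}
Fix $\eps>0$ and let $b$ and $R$ be sufficiently large. The values of $b$ disjoint probes, if they all lie in $[-R,R]$, are determined by at most
\[
(1+\eps)\,b\,\frac{\log R^2}{\log(bR^2)}
\]
unions of these probes. The unions are chosen nonadaptively, and construction and decoding take time polynomial in $b$ and $R$.
\end{lemma}

Lemmas \ref{le:game} and \ref{le:pack} together form our attack. The main theorem states that it is optimal.

\begin{theorem}\label{th:main}
For every fixed $m\ge2$, under (\ref{eq:range}),
\[
\bad=(1+o(1))\sqrt{\Bigl(1-\frac1m\Bigr)\frac{d}{mn}} .
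\]
For each fixed $\eps>0$, a $(1-\eps)$ fraction of this bias is attained in polynomial time with a constant number of rounds of queries.
\end{theorem}

\begin{theorem}\label{th:na}
For every fixed $m\ge2$, under (\ref{eq:range}),
\[
(1-o(1))\sqrt{\kappa_{\min(m,3)}\frac{d}{mn}}\ \le\ \bna\ \le\ (1+o(1))\sqrt{\kappa_m\frac{d}{mn}} .
\]
The two sides agree for $m\le4$. For every $m$ we have $\liminf \bad/\bna>1$.
\end{theorem}

\section{Results and Discussion}

\subsubsection{Comparison of Query Budgets}
For $k=n^{\alpha+o(1)}$ with $0\le\alpha<1$ we have $d\sim k/(1-\alpha)$. Thus $\sqrt n$ queries are worth $2\sqrt n$ measurements in the Gaussian game, and $n^{0.9}$ queries are worth $10n^{0.9}$. The extra measurements come from the low-order digits of the answers.

\subsubsection{Comparison of Adaptive and Nonadaptive Attacks}
Table~\ref{tab} evaluates the two theorems. With nonadaptive queries the evidence about a test point is at best Gaussian, so some points receive much more of it than others. The adaptive attack stops measuring a point once one class leads by a fixed amount, which makes the evidence equally strong everywhere. For $m=3$ and $m=4$ an optimal nonadaptive attack is ternary: it compares three classes on each group of points.

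\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$m$ & $\lim\bad\sqrt{n/d}$ & $\lim\bna\sqrt{n/d}$ & Ratio\\ \hline
2 & 0.500 & 0.399 & 1.253\\
3 & 0.471 & 0.345 & 1.364\\
4 & 0.433 & 0.299 & 1.447\\ \hline
\end{tabular}
\caption{Optimal constants given by Theorems \ref{th:main} and \ref{th:na}}\label{tab}
\end{table}

\section{Conclusion}

We have found the optimal overfitting bias to first order for every fixed number of classes, and have shown that adaptivity is needed to reach it. The results are asymptotic, and the attack needs very large $n$ to approach its constant. They do not cover growing $m$, or budgets within a polylogarithmic factor of $n$. For $m\ge5$ our two nonadaptive bounds coincide only if the propeller conjecture holds for that $m$.

\begin{thebibliography}{99}
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' STOC, 2015.
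\bibitem{blum} A. Blum and M. Hardt, ``The Ladder: A reliable leaderboard for machine learning competitions,'' ICML, 2015.
\bibitem{ffh} V. Feldman, R. Frostig and M. Hardt, ``The advantages of multiple classes for reducing overfitting from test set reuse,'' ICML, 2019, pp. 1892--1900.
\bibitem{ffhopen} V. Feldman, R. Frostig and M. Hardt, ``Open problem: How fast can a multiclass test set be overfit?'' COLT, 2019, pp. 3185--3189.
\bibitem{as} J. Acharya and A. T. Suresh, ``Optimal multiclass overfitting by sequence reconstruction from Hamming queries,'' ALT, 2020, pp. 3--21.
\bibitem{nguyen} H. D. Nguyen, L. J. Lavalva, S.-S. Ho, M. S. Khan and N. Kaegi, ``Optimal $N$-ary ECOC matrices for ensemble classification,'' arXiv:2110.02161, 2021.
\bibitem{allouah} Y. Allouah and J. Duchi, ``How reusable are benchmarks with richer feedback?'' arXiv:2609.32109, 2026.
\bibitem{er} P. Erd\H{o}s and A. R\'enyi, ``On two problems of information theory,'' \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol. 8, 1963.
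\bibitem{lindstrom} B. Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canad. Math. Bull.}, vol. 8, 1965.
\bibitem{cantor} D. G. Cantor and W. H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, vol. 18, 1966.
\bibitem{bshouty} N. H. Bshouty, ``Optimal algorithms for the coin weighing problem with a spring scale,'' COLT, 2009.
\bibitem{jiang} Z. Jiang and N. Polyanskii, ``On the metric dimension of Cartesian powers of a graph,'' \emph{J. Combin. Theory Ser. A}, vol. 165, 2019.
\bibitem{ms} A. Martinsson and P. Su, ``Mastermind with a linear number of queries,'' arXiv:2011.05921.
\bibitem{martinsson} A. Martinsson, ``Optimal schemes for combinatorial query problems with integer feedback,'' arXiv:2203.09496.
\bibitem{wilson} R. M. Wilson, ``A lemma on polynomials modulo $p^m$ and applications to coding theory,'' \emph{Discrete Math.}, vol. 306, 2006.
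\bibitem{montanari} A. Montanari, ``Optimization of the Sherrington--Kirkpatrick Hamiltonian,'' FOCS, 2019.
\bibitem{exit} A. Ashikhmin, G. Kramer and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.
\bibitem{jayram} T. S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' RANDOM, 2009.
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol. 2, 1959.
\bibitem{bgw} M. Braverman, S. Garg and D. P. Woodruff, ``The coin problem with applications to data streams,'' FOCS, 2020.
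\bibitem{kn} S. Khot and A. Naor, ``Approximate kernel clustering,'' \emph{Mathematika}, vol. 55, 2009.
\bibitem{hjn} S. Heilman, A. Jagannath and A. Naor, ``Solution of the propeller conjecture in $\mathbb{R}^3$,'' \emph{Discrete Comput. Geom.}, vol. 50, 2013.
\bibitem{sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol. 62, 1967.
\end{thebibliography}

\section{Appendix}

Part A constructs the attacks and Part B proves the upper bounds. Auxiliary notation is local to each part.

\subsection{Proof of the Lower Bounds in Theorems \ref{th:main} and \ref{th:na}}

We prove the three lemmas from the main text and then combine them.

\begin{proof}[Proof of Lemma \ref{le:rows}]
(a) Distinct retained columns $a,a'$ are linearly independent modulo $N$, so $(\langle x,a\rangle,\langle x,a'\rangle)$ takes every value in $\Z_N^2$ equally often. All columns other than $a$ therefore cancel in
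\[
\sum_{x:\langle x,a\rangle\equiv c}Y(x)-\sum_{x:\langle x,a\rangle\equiv 0}Y(x)=N^{j-1}y(a,c).
\]

(b) Let $\Delta$ be the forward difference operator on $N$-periodic functions $\Z\to\Z$. We have $(1+\Delta)^N=1$. Since $N$ is prime, this gives $\Delta^N=N\,u(\Delta)\,\Delta$ for an integer polynomial $u$. By induction,
\[
\Delta^{1+e(N-1)}=N^e\,u(\Delta)^e\,\Delta .
\]
Extend $Y$ to $\Z^j$ by its defining formula. On the summand for column $a$, the difference in coordinate $r$ acts as $(1+\Delta)^{a_r}-1$, which is a multiple of $\Delta$. Hence every mixed difference $\Delta^\nu Y$ of total order greater than $e(N-1)$ is divisible by $N^e$. Newton's formula states that
\[
Y(x)=\sum_{0\le\nu\le x}\binom{x_1}{\nu_1}\cdots\binom{x_j}{\nu_j}\,(\Delta^\nu Y)(0).
\]
Modulo $N^e$ only the terms of order at most $e(N-1)$ remain, and they involve only light rows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:pack}]
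It suffices to obtain the factor $1+O(\eps)$ for small $\eps$. Fix $r=\lceil1/\eps\rceil$ distinct odd primes. Let $J$ be the least integer with $J^{r(1/2-2\eps)}\ge2R+1$, so that $J\to\infty$ as $R\to\infty$.

\emph{One step.} We claim that $J$ unions suffice to determine $J$ probes of arbitrary value together with $J'=(1-o(1))J/r$ probes with values in $[-R,R]$, if all these probes are disjoint.

For each of the primes $N$, let $N^j$ be the largest power not exceeding $J/\log J$, and put $e=\lfloor(1/2-\eps)j\rfloor$. Then $N^e\ge J^{1/2-2\eps}$ for large $J$. Allot to this prime $\lfloor J/(r(N^j-1))\rfloor$ groups of $N^j-1$ arbitrary-valued probes, and replace each group by its nonzero row probes. Probes left over are kept as they are, so there are $J$ probes in all.

The digit sum of a random row has mean $j(N-1)/2$ and variance $O(j)$, so the light rows form an $o(1)$ fraction. Each prime thus supplies $(1-o(1))J/r$ heavy rows. Attach each bounded probe to one heavy row for each prime, using no row twice. By Lemma~\ref{le:rows}(b) the answers give its value modulo $r$ coprime numbers whose product is at least $2R+1$. This determines the value. After subtracting these values, Lemma~\ref{le:rows}(a) recovers the rest.

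\emph{Recursion.} A scheme of depth $0$ asks one probe. A scheme of depth $\ell+1$ is made from $J$ schemes of depth $\ell$ on disjoint sets of probes: for each $t\le J^\ell$, apply the step to their $t$-th unions and to $J'$ unused probes. By induction a scheme of depth $\ell$ asks $J^\ell$ unions and determines $J^\ell(1+\ell J'/J)$ values.

Take $\ell=\lfloor(1-\eps)\log b/\log J\rfloor$. By the choice of $J$,
\[
1+\frac{\ell J'}{J}\ge(1-O(\eps)-o(1))\Bigl(1+\frac{\log b}{\log R^2}\Bigr).
\]
Cover the $b$ probes by such schemes, padding the last with empty probes. This uses at most $b/(1+\ell J'/J)+b^{1-\eps}$ unions, and the second term is $o(b/\log b)$. All decoding formulas above take polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:game}]
For the nonadaptive claim take one cell, ask the labels $2,\dots,\min(m,3)$, and output the best of the first $\min(m,3)$ labels. The expected maximum of two standard normals is $1/\sqrt\pi$, and that of three is $3/(2\sqrt\pi)$. With $Q=1$ and $Q=2$ these give the stated efficiencies. The adaptive claim takes three steps.

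\emph{Step 1: a tournament.} Let $\zeta_1,\zeta_2,\dots$ be independent standard normals and let $\rho$ be large. Class $1$ is the first champion. In duel $r=1,\dots,m-1$ the champion $c$ meets the challenger $c'=r+1$. The duel consumes variables $\zeta_s$ until their sum leaves the interval $(-r\rho,\rho)$. The champion stays if the exit is at the top, and is replaced by the challenger otherwise.

Put $u_s=\e_c-\e_{c'}$ if step $s$ belongs to a duel between $c$ and $c'$, and $u_s=0$ after the last duel. Thus $u_s$ is a function of $\zeta_1,\dots,\zeta_{s-1}$. Let $V=\sum_s\zeta_su_s$ and let $F$ be the final champion.

Suppose first that there is no overshoot. Just before duel $r$, the running value of $V+\rho\one$ is $r\rho$ at the champion, $0$ at the eliminated classes and $\rho$ elsewhere. At the end, therefore, $V=\rho(m\e_F-\one)$. The tournament has expected length $O(\rho^2)$. Each overshoot is at most the largest $|\zeta_s|$ consumed, whose fourth moment is $O(\rho^2)$ by Wald's identity. So $V=\rho(m\e_F-\one)$ up to an error $O(\sqrt\rho)$ in $L^2$, and
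\[
\frac{(\E V(F))^2}{\E\|V\|^2}\to\frac{(m-1)^2}{m(m-1)}=1-\frac1m\qquad(\rho\to\infty).
\]
Fix $\rho$, and then stop after a fixed large number $S$ of steps, with $F$ the current champion. By $L^2$ convergence we can make this ratio exceed $1-1/m-\eps$, with $\E V(F)>0$. Put $a_s=\Pr(u_s\ne0)>0$ and $b_s=\E[\zeta_su_s(F)]$. Then $\E\|V\|^2=2\sum_{s\le S}a_s$ and $\E V(F)=\sum_{s\le S}b_s$.

\emph{Step 2: the strategy.} For large $h$ put $h_s=\lceil ha_s\rceil$. The cells are all tuples $x=(x_1,\dots,x_S)$ with $x_s\in\{\pm1\}^{h_s}$. Each cell runs its own tournament, one step per phase, and outputs its champion $F(x)$.

At the start of phase $s$, cell $x$ has a direction $u_s(x)$ that depends only on past answers and on $x_1,\dots,x_{s-1}$. Let $\hat a_s$ be the fraction of cells with $u_s(x)\neq0$. For $t\le h_s$ define
\[
U_{s,t}(x)=x_{s,t}\,u_s(x),\qquad
g_{s,t}=\frac{\langle U_{s,t},\xi\rangle}{\sqrt{2D\hat a_s}},\qquad
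\zeta_s(x)=\frac1{\sqrt{h_s}}\sum_{t}x_{s,t}\,g_{s,t}.
\]
Cell $x$ uses $\zeta_s(x)$ as its next variable. If $\hat a_s=0$, all tournaments are over. In that case we let the remaining $g_{s,t}$ be fresh normals in the analysis, and read terms divided by $\hat a_s$ as zero.

The phase costs $h_s+2$ labelings. Submit the labeling by champions and the labeling by challengers. For each $t$, also submit the labeling that uses the champion where $x_{s,t}=1$ and the challenger elsewhere. Finished cells receive label $1$ in all of these. Twice the answer for $t$, minus the first two answers, equals $\langle U_{s,t},\xi\rangle$.

Given the earlier decisions, each decision compares a linear function of the differences $\xi_x(c)-\xi_x(1)$ with a nonzero constant. All discontinuities therefore lie in finitely many hyperplanes, and the strategy is regular.

\emph{Step 3: the gain.} Averaging over the newest sign $x_{s,t}$ shows that the vectors $U_{s,t}$ are mutually orthogonal. Also $\|U_{s,t}\|^2=2D\hat a_s$. Thus $\xi$ is observed along adaptively chosen orthonormal directions. It follows that the $g_{s,t}$ are independent standard normals and that $\E[\xi\mid g]=\sum g_{s,t}U_{s,t}/\|U_{s,t}\|$. Hence
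\[
\Gamma=\sum_s\sqrt{\frac{Dh_s}2}\ \E\frac{\hat b_s}{\sqrt{\hat a_s}},\qquad
\hat b_s=\frac1D\sum_x\zeta_s(x)\,u_s(x)(F(x)).
\]
For each fixed cell the $\zeta_s(x)$ are independent standard normals, so $\E\hat a_s=a_s$ and $\E\hat b_s=b_s$. For two cells $x,x'$, the pairs $(\zeta_s(x),\zeta_s(x'))$ are independent Gaussian pairs with correlations $\langle x_s,x'_s\rangle/h_s$. For independent uniform cells these correlations tend to $0$ in probability as $h\to\infty$. So the variances of $\hat a_s$ and $\hat b_s$ tend to $0$.

By Cauchy--Schwarz, $\hat b_s^2/\hat a_s\le D^{-1}\sum_x\zeta_s(x)^2$, which has mean $1$. This gives uniform integrability, and we conclude that
\[
\Gamma=(1+o(1))\sqrt{Dh/2}\ \E V(F),\qquad Q=\sum_s(h_s+2)=(1+o(1))\,\frac h2\,\E\|V\|^2 .
\]
The efficiency therefore tends to the ratio of Step 1.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Fix $\eps>0$ and a regular strategy with parameters $D,Q,\Gamma$. Put $B=\lfloor(1-\eps)d/Q\rfloor$ and $s=\lfloor n/(BD)\rfloor$. By (\ref{eq:range}) we have $B\to\infty$, $s=\lambda^{1+o(1)}$ and $BDs\sim n$. Form $B$ blocks, each with $D$ cells of $s$ test points. Leftover points are predicted as $1$.

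Run the strategy on all blocks in parallel. A labeling of the cells of a block is a probe, and the strategy is given its value divided by $\sqrt{s/m}$. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ every label count in every cell is within $\sqrt s\log n$ of $s/m$. All probe values are then at most $R=\lceil2D\sqrt s\log n\rceil$ in absolute value.

We have $\log R^2\sim\log\lambda$ and $BR^2\ge n$. By Lemma~\ref{le:pack}, each of the $Q$ rounds takes at most $(1+\eps+o(1))B\log\lambda/\log n$ queries. With the initial constant query the total is at most $(1-\eps^2+o(1))k\le k$. If decoding fails the attack continues arbitrarily, which changes the bias by $n^{-\omega(1)}$.

The centered counts in a cell, divided by $\sqrt{s/m}$, converge in law to $\xi_x(c)-\frac1m\sum_{c'}\xi_x(c')$ and have bounded second moments. By regularity, the expected number of correct labels in a block exceeds chance by $(\Gamma+o(1))\sqrt{s/m}$. The bias is therefore
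\[
(1+o(1))\frac{B\Gamma}{n}\sqrt{\frac sm}=(1+o(1))\sqrt{(1-\eps)\,\frac{\Gamma^2}{QD}\cdot\frac d{mn}} .
\]
The attack is nonadaptive if the strategy is. Lemmas \ref{le:game} and \ref{le:propeller} now give both lower bounds.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorems \ref{th:main} and \ref{th:na}}

Fix a deterministic attack, uniform labels $z$, and $0<\eps<1/4$. Let $T\in\Z^k$ be the list of answers and let $\gamma$ be $m$ times the bias. Constants $C$ depend only on $m$ and $\eps$, and all $o(1)$ terms are uniform over attacks. We will bound the entropy $H(T)$ from above in terms of $k$ and from below in terms of $\gamma$. Put
\[
\eta=\frac{k\log(n+1)}n=\lambda^{-1+o(1)},
\]
so that $H(T)\le n\eta$. This trivial bound is too large by a factor of two. For nonadaptive queries the improvement goes back to \cite{er}.

\begin{lemma}\label{le:entropy}
Every attack satisfies $H(T)\le(\frac12+o(1))\,k\log n$.
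\end{lemma}

\begin{proof}
Define $X\in\R^{nm}$ by $X_{ic}=\ind[z_i=c]-1/m$. A possible answer list $t$ determines all the queries. Let $a^t_r\in\{0,1\}^{nm}$ encode the $r$-th query, so that $\|a_r^t\|=\sqrt n$ and the answer is $n/m+\langle a^t_r,X\rangle$. Let $\Pi_t$ be the orthogonal projection onto the span of the $a^t_r$. On the event $T=t$, the vector $\Pi_tX$ has a fixed value $u_t$.

Hoeffding's lemma gives $\E \exp\langle v,X\rangle\le \exp(\|v\|^2/4)$. Averaging over $v=\Pi_tg$ with $g$ standard normal gives $\E\exp(\|\Pi_tX\|^2/2)\le2^{k/2}$. Hence $\Pr(T=t)\exp(\|u_t\|^2/2)\le2^{k/2}$, and so
\[
\tfrac12\E\|u_T\|^2\le H(T)+k\le k\sigma^2,\qquad \sigma^2:=1+\log(n+1).
\]

Let $K_t=\{u:|\langle a^t_r,u\rangle|<1/2\text{ for all }r\}$. The sets $u_t+K_t$ are disjoint, because two answer lists give different answers to the same query at the first place where they differ. Let $\mu$ be the law $\mathcal N(0,\sigma^2I)$ on $\R^{nm}$. \v{S}id\'ak's inequality \cite{sidak} says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with the symmetry of $K_t$, it gives
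\[
\mu(u_t+K_t)\ge \exp\Bigl(-\frac{\|u_t\|^2}{2\sigma^2}\Bigr)\mu(K_t)\ge \exp\Bigl(-\frac{\|u_t\|^2}{2\sigma^2}\Bigr)(3\sigma\sqrt n)^{-k}.
\]
These measures sum to at most $1$. Gibbs' inequality now yields $H(T)\le-\E\log\mu(u_T+K_T)\le k+k\log(3\sigma\sqrt n)$.
\end{proof}

We next express $H(T)$ through the information about single labels.

\begin{definition}
For $S\subseteq[n]\setminus\{i\}$ let $I_i(S)$ be the mutual information between $z_i$ and the pair $(T,z_{[n]\setminus(S\cup\{i\})})$. Let $I(\tau)$ be its mean when $i$ is uniform and $S$ is \textbf{$\tau$-random}, that is, contains each other point independently with probability $\tau$.
\end{definition}

Hiding more labels cannot add information, so $I$ is nonincreasing. Give the points independent uniform marks in $[0,1]$, and expand the mutual information between $z$ and $T$ by the chain rule in decreasing order of marks. This gives the area formula and its consequence
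\begin{equation}\label{eq:area}
H(T)=n\int_0^1I(\tau)\,d\tau,\qquad I(\tau)\le\eta/\tau .
\end{equation}

To bound $I(\tau)$ from below we run the attack on inputs that are not labelings. Extend it arbitrarily to all integer answers, keeping its queries fixed if it is nonadaptive. For $t\in\Z^k$, let $g^t_j(c)\in\{0,1\}^k$ indicate which of the queries determined by $t$ give label $c$ to point $j$.

\begin{definition}
Fix a point $i$. A \textbf{signed label} is a vector $x\in\Z^m$ with coordinate sum $1$; we write $|x|=\sum_c|x_c|$. Let $T^x$ be the answer list obtained when point $i$ contributes $x_{q_i}$ to the answer to $q$, the other labels being uniform.
\end{definition}

The ordinary label $c$ corresponds to $x=\e_c$. Write $g^t(x)=\sum_cx_cg^t_i(c)$ for any $x\in\Z^m$. By induction over the queries,
\[
T^x=t\iff g^t(x)+\sum_{j\ne i}g^t_j(z_j)=t .
\]

Now partition $[n]\setminus\{i\}$ into sets $S_0,\dots,S_L$ and $O$. Give \emph{player} $l$ the set $S_l$ and a vector $x_l\in\Z^m$, where $x=\sum_lx_l$ is a signed label. Define
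\[
y_l^t=g^t(x_l)+\sum_{j\in S_l}g_j^t(z_j).
\]
The \emph{record} is $(t,z_O,y_0^t,\dots,y_L^t)$ evaluated at $t=T^x$. A value $(t,\omega,y_0,\dots,y_L)$ can occur only if $\sum_ly_l+\sum_{j\in O}g_j^t(\omega_j)=t$. In that case it occurs exactly on the event
\begin{equation}\label{eq:rect}
\{z_O=\omega\}\cap\bigcap_l\{y^t_l=y_l\}.
\end{equation}
Its probability is thus a product with one factor for each player.

We use the Hellinger distance $\hel(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, which satisfies $\hel^2\le\mathrm{KL}$, and two facts about records.

\begin{itemize}
\item[F1.] \emph{Cut and paste.} Let $\Phi,\Phi'$ be the record laws of two assignments of vectors to the players. Let $\Psi,\Psi'$ be the record laws after some players swap their vectors between the two assignments. Then
\[
\hel(\Phi,\Phi')=\hel(\Psi,\Psi'),\qquad \|\Phi+\Phi'-\Psi-\Psi'\|_1\le2\hel^2(\Phi,\Phi').
\]
Indeed, (\ref{eq:rect}) gives $\Phi\Phi'=\Psi\Psi'$ pointwise. Hence $\Phi+\Phi'-\Psi-\Psi'=(\sqrt\Phi-\sqrt{\Phi'})^2-(\sqrt\Psi-\sqrt{\Psi'})^2$, and the left side sums to zero.

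\item[F2.] If two assignments differ only at player $l$ and have sums $\e_a$ and $\e_b$, their record laws satisfy $\hel^2\le2mI_i(S_l)$. Indeed, $y_l$ is determined by the rest of the record. So in both cases the record is the same function of $T$ and the labels outside $S_l\cup\{i\}$. Now compare the laws of these data given $z_i=a$ and given $z_i=b$ with their unconditional law, using $\hel^2\le\mathrm{KL}$.
\end{itemize}

The following lemma says that the law of the answers is nearly linear in the signed label.

\begin{lemma}\label{le:linear}
Let $i$ be uniform, let $S$ be $\eps$-random, and put $O=[n]\setminus(S\cup\{i\})$. Let $P_x$ be the law of $(T^x,z_O)$. Write $P_c=P_{\e_c}$ and $\bar P=\frac1m\sum_cP_c$. For every signed label $x$, on average over $i$ and $S$,
\[
\E\,\hel^2(P_x,\bar P)\le C|x|^2\eta,\qquad
\E\Bigl\|P_x-\sum_cx_cP_c\Bigr\|_1\le C|x|^2\eta\log(2|x|).
\]
\end{lemma}

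\begin{proof}
Write $x=\e_1+\sum_{l=1}^L(\e_{b_l}-\e_{a_l})$, where $L\le2|x|$ is a power of two and zero terms are allowed. Assign the points of $S$ independently and uniformly to $S_0,\dots,S_L$. Put $\mu_l=I_i(S_0)+I_i(S_l)$ and $\mu=\sum_{l\ge1}\mu_l$. By (\ref{eq:area}), $\E\mu\le C|x|^2\eta$.

For $J\subseteq[L]$ let $\Phi_J$ be the record law when player $0$ holds $\e_1$, each $l\in J$ holds $\e_{b_l}-\e_{a_l}$, and the others hold $0$.

\emph{Single players.} Fix $l$. Let $\Psi_l^-$ and $\Psi_l^+$ be obtained from $\Phi_\emptyset$ and $\Phi_{\{l\}}$ by giving player $0$ the vector $\e_{a_l}$ instead. The assignments behind $\Phi_\emptyset,\Psi^-_l,\Psi^+_l$ have sums $\e_1,\e_{a_l},\e_{b_l}$. By F2, both $\hel^2(\Phi_\emptyset,\Psi_l^-)$ and $\hel^2(\Psi_l^-,\Psi_l^+)$ are at most $C\mu_l$. Apply F1 to the pairs $(\Phi_{\{l\}},\Psi_l^-)$ and $(\Phi_\emptyset,\Psi_l^+)$. With the triangle inequality this gives
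\begin{equation}\label{eq:single}
\hel^2(\Phi_{\{l\}},\Phi_\emptyset)\le C\mu_l,\qquad
\|(\Phi_{\{l\}}-\Phi_\emptyset)-(\Psi^+_l-\Psi^-_l)\|_1\le C\mu_l .
\end{equation}

\emph{Pairing} (as in \cite{jayram}). Suppose that $[L]$ is divided into $q\ge2$ groups $J$, with $q$ a power of two, and put $\Sigma=\sum_J\hel^2(\Phi_J,\Phi_\emptyset)$. Since $\hel$ is a Euclidean distance, the sum of $\hel^2(\Phi_J,\Phi_{J'})$ over unordered pairs is at most $q\Sigma$. A random perfect matching contains a given pair with probability $1/(q-1)$, so some matching has sum at most $q\Sigma/(q-1)$. Merge the matched groups. By F1,
\[
\hel(\Phi_{J\cup J'},\Phi_\emptyset)=\hel(\Phi_J,\Phi_{J'}),\qquad
\|\Phi_{J\cup J'}+\Phi_\emptyset-\Phi_J-\Phi_{J'}\|_1\le2\hel^2(\Phi_{J\cup J'},\Phi_\emptyset).
\]
Start from singletons and merge $\log_2L$ times. Since $\prod_{r\ge1}(1-2^{-r})^{-1}<4$, we have $\Sigma\le C\mu$ at every stage. Hence $\hel^2(\Phi_{[L]},\Phi_\emptyset)\le C\mu$. Adding the errors of all merges to those in (\ref{eq:single}) gives
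\[
\Bigl\|\Phi_{[L]}-\Phi_\emptyset-\sum_l(\Psi_l^+-\Psi_l^-)\Bigr\|_1\le C\mu\log(2L).
\]
Dropping the $y_l$ from the record turns $\Phi_{[L]},\Phi_\emptyset,\Psi_l^+,\Psi_l^-$ into $P_x,P_1,P_{b_l},P_{a_l}$. Finally, $\hel^2(P_1,\bar P)\le mI_i(S)\le m\mu$. Both claims follow.
\end{proof}

We now replace point $i$ by many copies with random labels. Let $L$ and $w$ be integers congruent to $1$ modulo $m$, with $w\ge\lambda^{\eps/10}$ and $M:=Lw\le\lambda$. Put $\tau=(1-\eps)/L$. Choose $i$ uniformly. Place each other point independently in $S_0$ with probability $\eps$, and in each of $S_1,\dots,S_L$ with probability $\tau$. Give player $l\ge1$ independent uniform labels $c_{l,1},\dots,c_{l,w}$.

For a set $A$ of pairs $(l,j)$ with $|A|\equiv1\pmod m$, define the signed label
\[
x_A=\sum_{(l,j)\in A}\e_{c_{l,j}}-\frac{|A|-1}m\one .
\]
In the corresponding record, player $l\ge1$ holds his own terms of the sum, player $0$ holds the constant term, and $O$ is empty. Let $Q_A$ be the joint law of
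\begin{equation}\label{eq:data}
i,\quad (S_l)_l,\quad (c_{l,j})_{l,j},\quad z_{S_1\cup\dots\cup S_L},\quad T=T^{x_A}.
\end{equation}
Let $Q_*$ be their law when $T$ is instead computed from a uniform label $z_i$ independent of everything else. Write $\E_A$ and $\E_*$ for the expectations. Since $\E|x_A|^2\le C|A|$, Lemma~\ref{le:linear} with $S=S_0$ gives $\hel^2(Q_A,Q_*)\le C|A|\eta$. By the triangle inequality in $\ell^2$, every function $0\le\varphi\le m$ of the data (\ref{eq:data}) satisfies
\begin{equation}\label{eq:transfer}
\bigl|\sqrt{\E_A\varphi}-\sqrt{\E_*\varphi}\bigr|\le C\sqrt{|A|\eta}.
\end{equation}

All conditioning below includes $i$ and the partition. With $t$ held fixed, define
\[
W_l^t(c)=m\Pr\Bigl(c_{l,1}=c\ \Big|\ \sum_{j\in S_l}g^t_j(z_j)+\sum_{j\le w}g^t_i(c_{l,j})\Bigr).
\]
Put $W_l=W_l^T$ and $\chi_l=\|W_l-\one\|^2/m$. These are functions of (\ref{eq:data}).

By (\ref{eq:rect}), under $Q_A$ the players' data are independent given the record, and each player's data are conditioned only on his own sum $y_l^t$. So if $A$ contains all pairs of player $l$, then by symmetry among his labels
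\begin{equation}\label{eq:post}
W_l=\E_A\bigl[m\e_{c_{l,1}}\mid\text{record}\bigr]=\E_A\Bigl[\frac mw\sum_{j\le w}\e_{c_{l,j}}\ \Big|\ \text{record}\Bigr].
\end{equation}
Jensen's inequality then gives $\E_A\|W_l-\one\|^r=O(w^{-r/2})$ for every fixed $r\ge1$.

\begin{lemma}\label{le:player}
For each $l\ge1$,
\[
\sqrt{\E_*\chi_l}\le(1+o(1))\sqrt{2I(\tau)}+C/\lambda+C\sqrt{w\eta}.
\]
For a nonadaptive attack the last term can be omitted.
\end{lemma}

\begin{proof}
Let $A$ consist of the $w$ pairs of player $l$, and let $A'=\{(l,1)\}$. Put $K(W)=\frac1m\sum_cW(c)\log W(c)$, a convex function with values in $[0,\log m]$.

By the moment bound with $r$ large, $\|W_l-\one\|\le w^{-1/4}$ except with $Q_A$-probability $O(\lambda^{-2})$. Taylor expansion gives
\[
\E_A\chi_l\le(2+o(1))\,\E_AK(W_l)+C\lambda^{-2}.
\]
Define $W'$ like $W_l$, but with only the term $j=1$ in the sum over $j\le w$. Under $Q_A$, the vector $W'/m$ is the posterior of $c_{l,1}$ given the record and $c_{l,2},\dots,c_{l,w}$. So $\E_AK(W_l)\le\E_AK(W')$ by convexity.

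Under $Q_{A'}$ we have the true experiment with $z_i=c_{l,1}$, and $W'/m$ is the posterior of $z_i$ given the record. This record is a function of $T$ and the labels outside $S_l\cup\{i\}$. Hence $\E_{A'}K(W')\le I(\tau)$.

It remains to pass from $Q_*$ to $Q_A$ for $\chi_l$, and from $Q_A$ through $Q_*$ to $Q_{A'}$ for $K(W')$. By (\ref{eq:transfer}) this costs $C\sqrt{w\eta}$. For a nonadaptive attack $W_l$ and $W'$ do not depend on $T$, so these changes of law cost nothing.
\end{proof}

\begin{lemma}\label{le:stam}
Let $\kappa=1-1/m$ for a general attack and $\kappa=\kappa_m$ for a nonadaptive one. Uniformly over $L\equiv1\pmod m$ with $\lambda^\eps\le L\le\lambda^{1-\eps}$,
\[
\gamma\le(1+o(1))\sqrt{\frac{2m\kappa}L\,I\Bigl(\frac{1-\eps}L\Bigr)}+o(\lambda^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $A$ contain all $M$ pairs and write $x=x_A$. In the notation of Lemma~\ref{le:linear}, $\gamma$ is the mean of $\sum_cP_c(\hat z_i=c)-1$.

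\medskip\noindent
CASE I: general attacks. Take the least admissible $w$, and put $\theta=w\sqrt M$ and $p=\theta/L$. Then $p=w^{3/2}L^{-1/2}\to0$.

Let $Q^c$ be obtained from $Q_A$ by resetting each $c_{l,1}$ to $c$, independently with probability $p$, before $T$ is computed. Under $Q^c$ the vector $x$ has mean $\one/m+\theta(\e_c-\one/m)$, and $|x|^2$ has mean at most $C\theta^2$. Lemma~\ref{le:linear} gives
\begin{equation}\label{eq:signal}
\sum_cQ^c(\hat z_i=c)-1\ge\theta\gamma-C\theta^2\eta\log n .
\end{equation}

By conditional independence and (\ref{eq:post}), the likelihood ratio of the record under $Q^c$ against $Q_A$ is
\[
\Lambda_c=\prod_{l=1}^L\bigl(1+p(W_l(c)-1)\bigr).
\]
Let $\bar\Lambda$ and $G$ be the arithmetic and geometric means of $\Lambda_1,\dots,\Lambda_m$. We have $\E_A\bar\Lambda=1$, so the left side of (\ref{eq:signal}) is at most $\E_A[\max_c\Lambda_c-\bar\Lambda]$. For all nonnegative vectors $\Lambda$,
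\begin{equation}\label{eq:amgm}
\max_c\Lambda_c-\bar\Lambda\le\sqrt{2(m-1)\bar\Lambda(\bar\Lambda-G)}+C(\bar\Lambda-G).
\end{equation}
To check this, scale to $\bar\Lambda=1$ and put $u=\Lambda-\one$. Taylor expansion and compactness give $1-G=\|u\|^2/(2m)+O(\|u\|^3)$ and $\|u\|^2\le C(1-G)$. Hence $\|u\|\le\sqrt{2m(1-G)}+C(1-G)$. Now use $\max_cu_c\le\sqrt{1-1/m}\,\|u\|$.

Put $v=\E_A[\bar\Lambda-G]=\E_A[1-G]$. From (\ref{eq:signal}), (\ref{eq:amgm}) and Cauchy--Schwarz,
\begin{equation}\label{eq:v}
\theta\gamma\le\sqrt{2(m-1)v}+Cv+C\theta^2\eta\log n .
\end{equation}
For each $l$ the numbers $1+p(W_l(c)-1)$ have arithmetic mean $1$. Therefore $0\le G\le1$ and
\[
1-G\le-\log G\le(1+Cp)\frac{p^2}2\sum_l\chi_l .
\]
Apply (\ref{eq:transfer}) to $\varphi=1-G$, and then Lemma~\ref{le:player}. This gives
\[
\sqrt v\le(1+o(1))\,\theta\sqrt{I(\tau)/L}+C\sqrt{M\eta}.
\]
In particular $v\le C\theta^2\eta$ by (\ref{eq:area}). Dividing (\ref{eq:v}) by $\theta$, we obtain
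\[
\gamma\le(1+o(1))\sqrt{2(m-1)I(\tau)/L}+C\sqrt\eta/w+C\theta\eta\log n .
\]
The last two terms are at most $\lambda^{-1/2-\eps/10+o(1)}$ and $\lambda^{-1/2-7\eps/20+o(1)}$, as required.

\medskip\noindent
CASE II: nonadaptive attacks. Choose $w$ so that $M\sim\lambda^{1-\eps/10}$, and put $\psi=\frac1L\sum_l(W_l-\one)$. By (\ref{eq:post}), $\psi$ is the conditional mean of $(mx-\one)/M$ given the record. Therefore
\[
\E_A\max_c\psi(c)\ge\E_A\psi(\hat z_i)=\frac1M\sum_c\E\bigl[(mx_c-1)P_x(\hat z_i=c)\bigr].
\]
Replace $P_x$ by $\sum_bx_bP_b$. Since $\E[(mx_c-1)x_b]=M(\ind[b=c]-1/m)$, the right side becomes $\gamma$. By Lemma~\ref{le:linear} the error is at most
\[
C\eta\log n\cdot\E|x|^3/M\le C\eta\sqrt M\log n=o(\lambda^{-1/2}).
\]

Given $i$ and the partition, the vectors $W_l-\one$ are now independent and centered, with third moments $O(w^{-3/2})$. Let $Z$ be centered Gaussian with the same conditional covariance as $\psi$. The function $a\log\sum_c\exp(u_c/a)$ is within $a\log m$ of $\max_cu_c$ and has third derivatives $O(a^{-2})$. Replacing the $L$ summands by Gaussians one at a time (Lindeberg's method) gives
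\[
\E_A\max_c\psi(c)\le\E\max_cZ_c+a\log m+Ca^{-2}L^{-2}w^{-3/2}.
\]
With $a=M^{-1/2}L^{-1/6}$ both error terms are $O(a)=o(\lambda^{-1/2})$.

By the definition of $\kappa_m$ and Jensen's inequality,
\[
\E\max_cZ_c\le\sqrt{\kappa_m\E_A\|\psi\|^2}=\sqrt{m\kappa_m\,\E_A\chi_1/L}.
\]
Here $\E_A\chi_1=\E_*\chi_1$, so Lemma~\ref{le:player} finishes this case.
\end{proof}

\begin{proof}[Proof of the upper bounds]
With $\kappa$ as in Lemma~\ref{le:stam}, we must show that $\gamma\le(1+o(1))\sqrt{m\kappa d/n}$. Since $d/n\ge1/\lambda$, we may assume that $\gamma\ge\sqrt{m\kappa/\lambda}$. The additive error in Lemma~\ref{le:stam} is then $o(\gamma)$.

For $\lambda^{-1+2\eps}\le\tau\le\lambda^{-2\eps}$, apply that lemma with the largest $L\equiv1\pmod m$ for which $(1-\eps)/L\ge\tau$. As $I$ is nonincreasing,
\[
I(\tau)\ge(1-\eps-o(1))\frac{\gamma^2}{2m\kappa\tau}.
\]
Integrate over this range, and use (\ref{eq:area}) and Lemma~\ref{le:entropy}:
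\[
(1-\eps-o(1))(1-4\eps)\,\frac{n\gamma^2}{2m\kappa}\log\lambda\le H(T)\le\Bigl(\frac12+o(1)\Bigr)k\log n .
\]
Since $\eps$ was arbitrary, the bias $\gamma/m$ is at most $(1+o(1))\sqrt{\kappa d/(mn)}$. Together with Part A this proves Theorem~\ref{th:main} and the displayed bounds of Theorem~\ref{th:na}. The last two statements of Theorem~\ref{th:na} follow from Lemma~\ref{le:propeller} and (\ref{eq:strict}).
\end{proof}

\end{document}
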